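\documentclass[journal]{IEEEtran}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Multi-Class Minimax Classification:\\
How Much Do $r$ Cost Matrices Reveal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Tang showed that, for two classes and a convex Pareto front, the minimax total cost over a finite set of cost matrices is already the minimax total cost over at most two of them. We ask how far sub-problems with $r$ cost matrices can underestimate the minimax total cost when there are $K$ classes and all randomized classifiers are available. The worst-case factor is infinite exactly when $r<K$, and it is one exactly when $r\ge K(K-1)$. Our main result determines its order between these thresholds: for every fixed $\delta>0$ and $K\le r\le(1-\delta)K(K-1)$, the factor is $(2r/K)^{\Theta(K^2/r)}$. In particular, it is exponential in $K$ at $r=K$, and it still grows as a power of $K$ at $99\%$ of the size needed for exactness. Zero-one cost matrices suffice for the lower bound. In contrast, if costs depend only on the true class, the factor is exactly $(K-1)/(r-1)$ for $2\le r\le K$.
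\end{abstract}

\section{Introduction}
Cost-sensitive learning judges a classifier by the total cost of its mistakes \cite{Elkan}. The costs usually come from people, and people disagree. Several physicians, for instance, may each give their own table of the harm done by mistaking one disease for another. A cautious response is to use the minimax classifier, whose largest total cost over the proposed tables is as small as possible.

Wang and Tang \cite{WangTang} studied this classifier for two classes. Assuming a convex Pareto front, they reduced the problem to sub-problems with one or two cost matrices. Their argument gives a simple principle of agreement: if every two experts can be kept within a budget by some classifier, then one classifier keeps all the experts within that budget. They left the multi-class case open.

One extension follows from standard convexity. A $K$-class cost matrix has $K(K-1)$ free entries, so the principle holds for groups of $K(K-1)$ experts. With ten classes, however, these are groups of ninety, and the reduction is of little use. This leads to the question of the present paper. \emph{If every $r$ experts can be kept within a budget, by what factor must the budget grow to accommodate all of them?}

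For an arbitrary convex hypothesis space, no factor suffices when $r<K(K-1)$. We show that the space of all randomized classifiers, which is the setting of Bayes decision theory, behaves differently. A finite factor appears at $r=K$. From there up to any fixed fraction of $K(K-1)$, the best factor is
\[
 \exp\Big(\Theta\Big(\frac{K^2}{r}\ln\frac{2r}{K}\Big)\Big).
\]
For the upper bound, we sort the feature vectors into few groups, each of which is costly under only $r$ of the matrices. For the lower bound, we build datasets from dual bases over a finite field. We also find the exact factor when the cost of a mistake depends only on the true class. In that case pairs remain informative, and they lose a factor of $K-1$.

Section II fixes notation and discusses earlier results. Section III contains the theorems and their proofs. Section IV gives an explicit example and a comparison, and Section V lists what remains open.

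\section{Preliminaries and Related Works}
After setting up the notation, we discuss two lines of work. The first concerns reducing the number of cost scenarios. The second is the background of our combinatorial arguments.

\subsection{Preliminaries}
Let $K\ge2$, $[K]=\{1,\ldots,K\}$ and $d=K(K-1)$. A dataset $S$ is a finite list of examples $(x,y)$ with $y\in[K]$. We write $X$ for its set of feature vectors and $n_i(x)$ for the number of occurrences of $(x,i)$. A feature vector may occur with several classes.

A cost matrix $C=(c_{ij})$ is a nonnegative $K\times K$ matrix with zero diagonal, where $c_{ij}$ is paid for giving label $j$ to an example of class $i$. For $i\ne j$, the matrix $E_{ij}$ has a one at position $(i,j)$ and zeros elsewhere. The \emph{cost of label $j$ at $x$} is $\sum_i n_i(x)c_{ij}$.

A classifier $h$ assigns to each $x$ a probability vector $(h_j(x))_{j\in[K]}$. All such classifiers are allowed. The total cost of $h$, and the Bayes cost, are
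\begin{align*}
 L(h,S,C)&=\sum_{x\in X}\sum_{i,j}n_i(x)h_j(x)c_{ij},\\
 B(C)&=\min_h L(h,S,C)=\sum_{x\in X}\min_j\sum_i n_i(x)c_{ij}.
\end{align*}
For a finite nonempty set $U$ of cost matrices, the minimax total cost is
\begin{equation}\label{dual}
 v(U)=\min_h\max_{C\in U}L(h,S,C)=\max_{C\in\conv U}B(C).
\end{equation}
The second equality is von Neumann's minimax theorem for a bilinear function on a product of two polytopes \cite{BG}. We call the elements of $\conv U$ \emph{mixtures}.

\subsection{Reducing the Number of Cost Scenarios}
Liu and Zhou \cite{LiuZhou} study learning when a two-class cost lies in an interval. Bressan et al.\ \cite{Bressan} relate guarantees for several cost matrices to guarantees for their mixtures, in the setting of boosting. Goerigk and Khosravi \cite{GK} reduce the scenario set of a general robust problem with guarantees that hold for every feasible set. They point out that a finite guarantee may be impossible if the retained scenarios must be original ones. Our bounds instead rely on the particular feasible set of classification.

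Two classical tools bear on our question. The first is the argument of Carath\'eodory and Helly, which gives exactness at $r=d$ and is recalled in Lemma~\ref{ends}. Convexity alone gives nothing below $d$. Indeed, suppose that the only available classifiers are the mixtures of $d$ classifiers that make one mistake each, all of different types. The set of all $E_{ij}$ then has minimax cost $1/d$, while each proper subset has minimax cost zero. The second tool is the sampling argument of Alth\"ofer \cite{Althofer} and Lipton and Young \cite{LY}. It approximates every entry of a mixture, using $r$ matrices, to within $O(\sqrt{\ln K/r})$ times the largest cost. This error is additive and yields no bound on a ratio.

Our results can be read as quantitative Helly theorems in the sense of \cite{BKP}. A related topic in hypothesis testing is the comparison of the Bayes error for $K$ hypotheses with the errors for pairs; see \cite{AM} for classical and quantum bounds. There the priors and the loss are fixed, and the sub-problems drop classes. Here they drop cost matrices. We know of no earlier finite factor for general cost matrices with $r<d$.

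\subsection{Containers and Set Covers}
Covering many objects by a few sparse sets, each rebuilt from a short record of a greedy process, is the container idea of Kleitman and Winston \cite{KW}. The sparsification lemma \cite{IPZ} is similar in spirit. Recent algorithms for set cover with sets of bounded size also produce short lists of sparse instances \cite{CMZ,KKN}. Lemma~\ref{containers} below belongs to this family. It differs in that the sets are initial segments of arbitrary length, and sparsity is measured by the number of incidences.

The covering system behind our lower bound consists of complements of hyperplanes over a finite field. It is a standard example for the integrality gap of set cover \cite{Vazirani}. We need a further property of it, namely that discarding a fixed fraction of the incidences destroys almost all minimal covers. All the combinatorial statements we use are proved below.

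\section{Minimax Cost from Small Sub-Problems}
\subsection{Problem Formulation}
For an integer $r\ge1$, let
\[
 v_r(U)=\max\{v(T):T\subseteq U,\ 1\le|T|\le r\}.
\]
Clearly $v_r(U)\le v(U)$. Define $\rho(K,r)$ as the least number $\rho\ge1$ such that
\begin{equation}\label{rho}
 v(U)\le\rho\,v_r(U)
\end{equation}
for every $K$-class dataset and every $U$. If there is no such number, put $\rho(K,r)=\infty$. Experts with different positive budgets are covered as well, since each matrix can be divided by its budget. In this notation, the argument of \cite{WangTang} gives $\rho(2,2)=1$.

\subsection{Problem Analysis}
We begin with the two ends of the range of $r$.

\begin{lemma}\label{ends}
If $r<K$, then $\rho(K,r)=\infty$. Moreover, $\rho(K,r)=1$ if and only if $r\ge d$.
\end{lemma}
\begin{proof}
Let $r<K$. Take one feature vector with one example of each class, and let $U$ consist of the $K$ matrices $\sum_{i\ne j}E_{ij}$, $j\in[K]$. Every label has positive cost under their average, so $v(U)>0$. Any $r$ of them leave some label free of cost, so $v_r(U)=0$.

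Let $r\ge d$. We may assume $v(U)>0$. Choose a mixture $\bar C$ with $B(\bar C)=v(U)$, and minimize $\sigma=\sum_{C\in U}\alpha_C$ subject to $\alpha\ge0$ and $\sum_C\alpha_CC=\bar C$. This linear program has $d$ equations. It therefore has an optimal solution supported on a set $T$ with $|T|\le d$, and $0<\sigma\le1$. By \eqref{dual},
\[
 v(T)\ge B(\bar C/\sigma)\ge v(U).
\]

Finally, let $r<d$ and let $U$ consist of all the $E_{ij}$. For each set of two or three classes, take a feature vector with one example of each of these classes. Let $h^*$ predict uniformly among the classes present. By symmetry, $h^*$ has the same total cost $\tau>0$ under every mixture. It is Bayes optimal for the uniform mixture, so $v(U)=\tau$.

Suppose that a mixture $C$ has $B(C)=\tau$. Then $h^*$ is Bayes optimal for $C$, so at each feature vector the labels that it uses have equal cost. The set $\{i,j\}$ gives $c_{ji}=c_{ij}$. The set $\{i,j,l\}$ gives $c_{ji}+c_{li}=c_{ij}+c_{lj}$, hence $c_{li}=c_{lj}$. All off-diagonal entries of $C$ are therefore equal, and $C$ uses every member of $U$. Thus $v_r(U)<\tau$.
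\end{proof}

To bound $\rho$ from above, note that a feature vector is costly only if every label is made costly by some class. The labels that one class makes costly form an initial segment of its row, once the row is sorted. The next lemma shows that all coverings by such segments are witnessed by a few sparse sets of positions.

\begin{lemma}\label{containers}
Fix $K$ linear orders on $[K]$ and an integer $\ell\ge1$. There is a family $\mathcal W$ of at most
\[
 \binom{K+\lfloor K/\ell\rfloor}{K}
\]
subsets of $[K]^2$, each of size at most $K\ell$, with the following property. Let $P_i$ be a possibly empty initial segment of the $i$-th order, and suppose $\bigcup_iP_i=[K]$. Then some $W\in\mathcal W$ contains, for every $j\in[K]$, a position $(i,j)$ with $j\in P_i$.
\end{lemma}
\begin{proof}
For each vector $g$ of $K$ nonnegative integers with $\ell\sum_i g_i\le K$, build a set $W(g)$ as follows. Start with $R_1=[K]$. At step $i=1,\ldots,K$, list $R_i$ in the $i$-th order. Put $(i,j)$ into $W(g)$ for the first $\ell g_i+\ell-1$ elements $j$ of the list, or for all of them if there are fewer. Then delete the first $\ell g_i$ elements to obtain $R_{i+1}$. The number of vectors $g$ is the stated binomial coefficient, and
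\[
 |W(g)|\le\ell\sum_ig_i+K(\ell-1)\le K\ell .
\]

Given the segments, run this procedure with the successive choices $g_i=\lfloor|P_i\cap R_i|/\ell\rfloor$. The set $P_i\cap R_i$ is an initial segment of the $i$-th list, of length between $\ell g_i$ and $\ell g_i+\ell-1$. Hence step $i$ deletes only elements of $P_i$, and it inserts all of $\{i\}\times(P_i\cap R_i)$. No element is deleted twice, so $\ell\sum_ig_i\le K$.

For a given $j$, let $i$ be the first index with $j\in P_i$. Then $j$ was not deleted before step $i$, and so $(i,j)\in W(g)$.
\end{proof}

\begin{lemma}\label{upper}
For $r\ge K$ and $\ell=\lfloor r/K\rfloor$,
\[
 \rho(K,r)\le Kr\binom{K+\lfloor K/\ell\rfloor}{K}.
\]
\end{lemma}
\begin{proof}
Choose a mixture $\bar C$ with $B(\bar C)=v(U)$, and put $\beta(x)=\min_j\sum_in_i(x)\bar c_{ij}$. Then $v(U)=\sum_x\beta(x)$, which we may assume positive. For each $i$, order the labels by decreasing $\bar c_{ij}$, breaking ties in a fixed way. Let $\mathcal W$ be the family given by Lemma~\ref{containers}.

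If $\beta(x)>0$, the sets
\begin{equation}\label{segments}
 P_i(x)=\{j:n_i(x)\bar c_{ij}\ge\beta(x)/K\}
\end{equation}
are initial segments, and they cover $[K]$. Assign $x$ to a member of $\mathcal W$ that witnesses this covering. Some $W\in\mathcal W$ receives a set $X_W$ of feature vectors with $\sum_{x\in X_W}\beta(x)\ge v(U)/|\mathcal W|$.

For each $(i,j)\in W$, pick a matrix of $U$ whose $(i,j)$ entry is at least $\bar c_{ij}$. Let $C'$ be the average of these $|W|\le r$ matrices, counted with repetition. Then $c'_{ij}\ge\bar c_{ij}/r$ on $W$. Under $C'$, every label therefore costs at least $\beta(x)/(Kr)$ at every $x\in X_W$. Consequently
\[
 v_r(U)\ge B(C')\ge\frac{v(U)}{Kr|\mathcal W|}.\qedhere
\]
\end{proof}

We turn to the lower bound. Let $q$ be a prime, and equip $V=\F_q^{2m}$ with a nondegenerate alternating bilinear form $\ip{\cdot}{\cdot}$. The identity $\ip{a}{a}=0$ will give the cost matrices their zero diagonal. Call a pair $(a,u)\in V^2$ \emph{active} if $\ip{a}{u}\ne0$. A \emph{frame} is a sequence of $2m$ active pairs $(a_t,u_t)$ with $\ip{a_s}{u_t}=0$ for all $s\ne t$. In a frame, the vectors $a_t$ form a basis of $V$.

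Frames can be generated one pair at a time. Given the first $t-1$ pairs, put
\begin{align*}
 A_t&=\{a\in V:\ip{a}{u_s}=0\text{ for all }s<t\},\\
 V_t&=\{u\in V:\ip{a_s}{u}=0\text{ for all }s<t\}.
\end{align*}
The next pair may be any active pair in $A_t\times V_t$, and then $A_t=A_{t+1}\oplus\F_qa_t$ and $V_t=V_{t+1}\oplus\F_qu_t$. By induction, $A_t$ and $V_t$ have dimension $\nu=2m-t+1$, and the pairing between them is nondegenerate. The number of choices at step $t$ is thus
\begin{equation}\label{count}
 \theta_\nu q^{2\nu},\qquad
 \theta_\nu=(1-q^{-\nu})(1-q^{-1})\ge1-2/q .
\end{equation}
It does not depend on the earlier choices. Hence uniform choices at each step produce a uniformly random frame.

\begin{lemma}\label{frames}
Let $0<\delta\le1/2$ and $q\ge16/\delta$. Suppose that $f:V^2\to[0,1]$ vanishes on inactive pairs and has average at most $1-\delta/2$ over $V^2$. Then a uniformly random frame satisfies
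\[
 \E\prod_{t=1}^{m}f(a_t,u_t)\le(1-\delta/8)^m+\frac{64m^3q^{3-m}}{\delta^2}.
\]
\end{lemma}
\begin{proof}
Let $z_t$ be the average of $f$ over $A_t\times V_t$. It is determined by the first $t-1$ pairs. We first show that it rarely increases by much in one step.

Fix $t\le m$ and the first $t-1$ pairs, so that $\nu>m$. Choose $(a,u)$ uniformly from all of $A_t\times V_t$, and set
\[
 Z=\sum_{(a',u')}f(a',u')\,
 \mathbf 1\{\ip{a'}{u}=0\}\,\mathbf 1\{\ip{a}{u'}=0\},
\]
where the sum runs over the active pairs of $A_t\times V_t$. By nondegeneracy, each product of indicators has mean $q^{-2}$. Also, the terms for $(a',u')$ and $(a'',u'')$ are independent unless $a''\in\F_qa'$ or $u''\in\F_qu'$. There are at most $q^{2\nu}\cdot2q^{\nu+1}$ ordered pairs of terms of this exceptional kind, and each has covariance at most $q^{-2}$. Therefore $Z/q^{2\nu-2}$ has mean $z_t$ and variance at most $2q^{3-\nu}$.

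The pair $(a,u)$ is active with probability $\theta_\nu\ge1/2$. Conditioned on this event, $Z/q^{2\nu-2}$ has the distribution of $z_{t+1}$. Chebyshev's inequality gives
\[
 \Pr\Big(z_{t+1}>z_t+\frac{\delta}{4m}\Big)\le\frac{64m^2q^{3-m}}{\delta^2}.
\]
Hence $z_t\le1-\delta/4$ for all $t\le m$, except with probability at most $64m^3q^{3-m}/\delta^2$.

Whenever $z_t\le1-\delta/4$, the mean of $f(a_t,u_t)$ given the earlier pairs is
\[
 \frac{z_t}{\theta_\nu}\le\frac{1-\delta/4}{1-\delta/8}\le1-\delta/8 .
\]
Conditioning successively, we get
\[
 \E\prod_{t=1}^m\big(f(a_t,u_t)\mathbf 1\{z_t\le1-\delta/4\}\big)\le(1-\delta/8)^m .
\]
Adding the exceptional probability proves the lemma.
\end{proof}

Next we turn vectors into classes. Each vector is repeated several times, so that the construction exists for every large number of classes.

\begin{lemma}\label{block}
For each $0<\delta\le1/2$ there are $\kappa,\Lambda,b_0>0$ such that the following holds for every integer $b\ge b_0$. There are a set $J\subseteq[b]$, a set $G\subseteq J^2$ of off-diagonal positions, and a finite nonempty family $\mathcal M$ of sequences of positions $e_t=(i_t,j_t)\in G$, each of length at least two, with these properties.
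\begin{enumerate}
\item[(a)] In each sequence, $(i_s,j_t)\in G$ if and only if $s=t$. Moreover, every $j\in J$ has some $t$ with $(i_t,j)\in G$.
\item[(b)] If $T\subseteq G$ and $|T|\le(1-\delta)b^2$, then a uniform member of $\mathcal M$ lies entirely in $T$ with probability at most $b^{-\kappa}$.
\item[(c)] For any $e,e'\in G$, a uniform member of $\mathcal M$ has $(e_1,e_2)=(e,e')$ with probability at most $\Lambda^2/|G|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a prime $q\ge16/\delta$. Let $m$ be the largest integer with $q^{2m}\le\delta b/4$. For large $b$ we have $m\ge\ln b/(4\ln q)$. Put $N=\lfloor b/q^{2m}\rfloor$, so that $Nq^{2m}\ge(1-\delta/4)b$.

Assign to each nonzero vector of $V$ its own $N$ elements of $[b]$, called its copies, and let $J$ be the set of all copies. Let $G$ consist of the $N^2$ copies of each active pair. It avoids the diagonal because the form is alternating. Let $\mathcal M$ consist of all sequences obtained from a frame by choosing one copy of each of its pairs. A uniform member of $\mathcal M$ comes from a uniform frame with independent uniform copies.

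The first part of (a) is the definition of a frame. The second holds because no nonzero vector is orthogonal to a basis.

For (b), let $f(a,u)$ be the fraction of the copies of an active pair $(a,u)$ that lie in $T$, and put $f=0$ elsewhere. Its average over $V^2$ is
\[
 \frac{|T|}{(Nq^{2m})^2}\le\frac{1-\delta}{(1-\delta/4)^2}\le1-\frac\delta2 .
\]
The probability in (b) equals $\E\prod_{t\le2m}f(a_t,u_t)$. By Lemma~\ref{frames}, this is at most $\exp(-\delta m/10)$ once $b$ is large. Thus $\kappa=\delta/(40\ln q)$ works.

For (c), the position $e_1$ is uniform on $G$. Given $e_1$, the position $e_2$ is uniform on a set of size $N^2\theta_{2m-1}q^{4m-2}\ge|G|/(2q^2)$, by \eqref{count}. Take $\Lambda=\sqrt2\,q$.
\end{proof}

Placing many independent blocks side by side now matches Lemma~\ref{upper}.

\begin{theorem}\label{main}
For all $K\le r\le d$,
\[
 \rho(K,r)\le(2r/K)^{9K^2/r}.
\]
For every $0<\delta<1$ there is $\gamma>0$, depending only on $\delta$, such that for all $K\le r\le(1-\delta)d$,
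\[
 \rho(K,r)\ge(2r/K)^{\gamma K^2/r}.
\]
The lower bound holds even if all costs are zero or one.
\end{theorem}
\begin{proof}
Write $y=r/K$, so that $1\le y\le K$.

\emph{Upper bound.} Put $\Phi=(K/y)\ln(2y)$. As a function of $y\in[1,K]$, it first increases and then decreases. Its values at the endpoints show that $\Phi\ge\ln K$, so $\ln(Kr)\le3\Phi$.

Let $g=\lfloor K/\lfloor y\rfloor\rfloor$, which lies in $[1,2K/y]$. We have $\ln\binom{K+g}{g}\le g\,(1+\ln(1+K/g))$, and the right side increases with $g$. Hence
\[
 \ln\binom{K+g}{K}\le\frac{2K}{y}\big(1+\ln(1+y/2)\big)\le6\Phi .
\]
Lemma~\ref{upper} now gives $\ln\rho(K,r)\le9\Phi$.

\emph{Parameters for the lower bound.} We may assume $\delta\le1/2$. Take $\kappa,\Lambda,b_0$ from Lemma~\ref{block}, and enlarge $b_0$ to an integer with $b_0\ge9$ and $b_0^{\kappa/8}\ge\Lambda$. Only finitely many admissible pairs $(K,r)$ have $K<b_0$. For each of them, the zero-one example in Lemma~\ref{ends} gives a factor greater than one, so they are handled by decreasing $\gamma$. Assume then that $K\ge b_0$, and put
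\[
 b=\min\{K,\lfloor b_0y\rfloor\},\qquad w=\lfloor K/b\rfloor .
\]
Note that $b\ge b_0$, $w\ge1$ and $wb\ge K/2$.

\emph{The instance.} Place $w$ copies of the structure in Lemma~\ref{block} on disjoint blocks of $b$ classes. Let $J^*$ and $G^*$ be the unions of their sets $J$ and $G$. A feature vector is a choice of one sequence in each block, so $X=\mathcal M^w$. For every position $(i,j)$ that occurs in $x$, the dataset has one example $(x,i)$. By (a), these classes $i$ are distinct. Define
\[
 D=\sum_{j\notin J^*}\sum_{i\ne j}E_{ij},\qquad
 U=\{E_e+D:e\in G^*\}.
\]
Under the uniform mixture, a label in $J^*$ costs at least $1/(w|G|)$ at every $x$, by (a). Any other label costs at least one, because of $D$. Thus
\begin{equation}\label{full}
 v(U)\ge\frac{|X|}{w|G|}.
\end{equation}

\emph{A sub-problem.} Consider a mixture $C=D+\sum_e\alpha_eE_e$ whose weights are supported on a set $T\subseteq G^*$ with $|T|\le r$. If $e=(i,j)$ occurs in $x$, then label $j$ costs exactly $\alpha_e$ at $x$, by (a). Let $\mu(x)$ be the least $\alpha_e$ over the positions occurring in $x$. For uniform $x\in X$,
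\begin{equation}\label{cs}
 \frac{B(C)}{|X|}\le\E\mu\le\sqrt{\Pr(\mu>0)\,\E\mu^2}.
\end{equation}

Some block has total weight at most $1/w$. Applying (c) to the first two positions chosen in that block gives
\begin{equation}\label{second}
 \E\mu^2\le\E\,\alpha_{e_1}\alpha_{e_2}\le\frac{\Lambda^2}{w^2|G|^2}.
\end{equation}

Call a block \emph{light} if it contains at most $(1-\delta)b^2$ positions of $T$. At least $w/2$ blocks are light. Indeed, if $b=K$, the only block is light because $r\le(1-\delta)K^2$. Otherwise $b\ge8y$, so $r\le Kb/8\le wb^2/4$, whereas a block that is not light contains more than $b^2/2$ positions of $T$.

The event $\mu>0$ requires the sequence in every block to lie in $T$. The blocks are independent, so (b) gives $\Pr(\mu>0)\le b^{-\kappa w/2}$. Together with \eqref{full}, \eqref{cs} and \eqref{second}, this yields
\[
 B(C)\le\Lambda b^{-\kappa w/4}v(U)\le b^{-\kappa w/8}v(U).
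\]
By \eqref{dual}, $\rho(K,r)\ge b^{\kappa w/8}$. Finally, $b\ge\max\{2,y\}\ge\sqrt{2y}$ and $w\ge K/(2b_0y)$. The claim follows with $\gamma=\kappa/(32b_0)$.
\end{proof}

The theorem tells us how large the sub-problems must be for a given quality of approximation.

\begin{corollary}\label{sizes}
Let $K\to\infty$ and $r=r(K)$.
\begin{enumerate}
\item If $K\le r=O(K)$, then $\rho(K,r)=\exp(\Theta(K))$.
\item $\rho(K,r)$ is bounded by a polynomial in $K$ if and only if $r=\Omega(K^2)$.
\item If $\rho(K,r)=K^{o(1)}$, then $r\ge(1-o(1))K^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim and the sufficiency in the second follow directly from Theorem~\ref{main} and Lemma~\ref{ends}. For necessity, suppose $K\le r=o(K^2)$ along a subsequence. In the notation above, $\Phi\ge\sqrt K\ln2$ if $y\le\sqrt K$, and $\Phi\ge(K/(2y))\ln K$ otherwise. Hence $\Phi/\ln K\to\infty$, and the lower bound is superpolynomial. For the third claim, $\Phi\ge\ln K$ shows that $\rho(K,r)\ge K^\gamma$ whenever $r\le(1-\delta)d$.
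\end{proof}

The upper bound is constructive. Algorithm~\ref{alg} finds at most $r$ experts whose disagreement accounts for the share of $v(U)$ promised by Lemma~\ref{upper}. It needs one linear program and never enumerates $\mathcal W$, so it runs in polynomial time for rational costs.

\begin{algorithm}[h]
\caption{Finding a costly sub-problem}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $S$, a set $U$ with $v(U)>0$, and $r\ge K$
\STATE find a mixture $\bar C$ maximizing $B$, and sort its rows
\FOR{each $x$ with $\beta(x)>0$}
\STATE form the segments \eqref{segments}
\STATE compute $g(x)$ as in Lemma~\ref{containers}, with $\ell=\lfloor r/K\rfloor$
\ENDFOR
\STATE choose $g$ maximizing $\sum_{x:g(x)=g}\beta(x)$
\STATE for each position of $W(g)$, select a member of $U$ that is largest there
\STATE {\bfseries Return:} the selected matrices
\end{algorithmic}
\end{algorithm}

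\subsection{Class-Dependent Costs}
A cost matrix is \emph{class-dependent} if $c_{ij}=c_i$ for all $j\ne i$. Every two-class matrix has this form, so these matrices offer a second way to generalize \cite{WangTang}. Let $\rho_{\rm cd}(K,r)$ be the best factor in \eqref{rho} when all members of $U$ are class-dependent.

\begin{theorem}\label{cd}
For $2\le r\le K$,
\[
 \rho_{\rm cd}(K,r)=\frac{K-1}{r-1}.
\]
\end{theorem}
\begin{proof}
The linear program in Lemma~\ref{ends} now has only $K$ distinct equations, so $v(U)=v_K(U)$. The upper bound will follow by multiplying the inequalities
\begin{equation}\label{step}
 v_k(U)\le\frac{k-1}{k-2}\,v_{k-1}(U),\qquad r<k\le K.
\end{equation}

Let $\bar C=\sum_{t=1}^k\alpha_tC^t$ be a mixture of $k$ members of $U$, with repetition allowed. Fix $x$, and define vectors $z_t(i)=\alpha_tn_i(x)c^t_i$ and $z=\sum_tz_t$. The contribution of $x$ to $B(\bar C)$ is $\varphi(z)=\|z\|_1-\|z\|_\infty$. We claim that
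\begin{equation}\label{norms}
 \sum_{t=1}^k\|z-z_t\|_\infty\le\|z\|_1+(k-2)\|z\|_\infty .
\end{equation}
Let $i_t$ be a coordinate at which $z-z_t$ is largest. If all the $i_t$ equal $i$, the left side is $(k-1)z(i)$, and \eqref{norms} holds. Otherwise, bound the left side by $\sum_tz(i_t)$. Two terms with different indices add up to at most $\|z\|_1$, and each remaining term is at most $\|z\|_\infty$. This proves \eqref{norms}.

Since $\sum_t\|z-z_t\|_1=(k-1)\|z\|_1$, inequality \eqref{norms} says that $(k-2)\varphi(z)\le\sum_t\varphi(z-z_t)$. Summing over $x$ and using \eqref{dual},
\begin{align*}
 (k-2)B(\bar C)&\le\sum_tB(\bar C-\alpha_tC^t)\\
 &\le\sum_t(1-\alpha_t)v_{k-1}(U).
\end{align*}
The last sum is $(k-1)v_{k-1}(U)$. Maximizing over $\bar C$ proves \eqref{step}.

For the lower bound, take one feature vector for each pair of classes, with one example of each of the two. Let the $i$-th member of $U$ count the mistakes on class $i$. Every classifier makes at least $\binom K2$ mistakes in total, so $v(U)\ge(K-1)/2$. Now select at most $r$ classes. On a pair with one selected class, predict that class, and on a pair with two, toss a fair coin. Each selected class incurs cost at most $(r-1)/2$, so $v_r(U)\le(r-1)/2$.
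\end{proof}

\section{Examples}
The results above are worst-case statements, so we illustrate them by a calculation rather than by experiments.

\subsection{An Explicit Exponential Gap}
The constant $\gamma$ in Theorem~\ref{main} is small. At $r=K$, a simpler instance gives a much better one. Let $K=3w$ with $w\ge2$, and arrange the classes in $w$ groups of three around a cycle. Let $U$ consist of the $3K$ matrices $E_{ij}$ for which $j$ lies in the group following that of $i$. For each way of choosing one class per group, take a feature vector with one example of each chosen class.

Under the uniform mixture, every label costs $1/(3K)$ at every feature vector. Hence $v(U)\ge3^w/(3K)$.

Now let $T\subseteq U$ have at most $K$ members. If some column is zero in all of them, then $v(T)=0$. Otherwise each column is used by exactly one member. A feature vector at which no label is free must then contain a prescribed class from every group, so there is at most one such vector. Predict uniformly there, and use a free label elsewhere. This gives $v(T)\le1/K$. With Lemma~\ref{upper}, we obtain
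\[
 3^{K/3-1}\le\rho(K,K)\le K^2\,4^K .
\]
For thirty classes, there are thus ninety experts such that any thirty can be kept within a budget, while all ninety need at least $3^9=19683$ times that budget.

\subsection{Comparison of the Two Cost Models}
Table~\ref{tab} collects the consequences of Lemma~\ref{ends} and the two theorems. The models coincide for two classes. For many classes, sub-problems of size $K$ are exact in one model and can be wrong by an exponential factor in the other.

\begin{table}[h]
\caption{Worst-case factor, for fixed $0<a<1$ and large $K$}
\label{tab}
\centering
\begin{tabular}{lcc}
\toprule
Sub-problem size & General costs & Class-dependent\\
\midrule
$2\le r<K$ & $\infty$ & $(K-1)/(r-1)$\\
$r=K$ & $\exp(\Theta(K))$ & $1$\\
$r=\lfloor K^{1+a}\rfloor$ & $\exp(\Theta(K^{1-a}\ln K))$ & $1$\\
$r=\lfloor aK^2\rfloor$ & $K^{\Theta(1)}$ & $1$\\
$r\ge K(K-1)$ & $1$ & $1$\\
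\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and Discussions}
We have measured how much of the pairwise principle of Wang and Tang survives with $K$ classes. For class-dependent costs, sub-problems of size $r$ determine the minimax total cost up to the exact factor $(K-1)/(r-1)$. For general costs, the factor is $(2r/K)^{\Theta(K^2/r)}$ from $r=K$ up to any fixed fraction of $K(K-1)$. A constant-factor estimate therefore needs asymptotically as many matrices per sub-problem as an exact one.

These results compare minimax values. They do not claim that a classifier trained on one sub-problem does well on the matrices left out. Two quantitative questions also remain. We have not determined the constant in the exponent, even at $r=K$, where the base lies between $3^{1/3}$ and $4$. Nor have we determined how the factor falls to one in the final range, where $K(K-1)-r=o(K^2)$.

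\end{document}
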